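# Regulating Greed on an Arbitrary Calendar: Foresight Is Worth One Number

Claude

*Autonomous unpublished manuscript*

## Abstract

A retailer often knows which days will be busy and which products will be available. Tracà, Rudin and Yan proposed using such knowledge to decide when a bandit algorithm should explore. We determine what it is worth. Our setting is an arbitrary *calendar*: any $n$ rounds of reward multipliers, action sets and linear observations that share an unknown parameter in $\mathbb R^d$. Let $R^*$ be the minimax regret of a player who knows the whole calendar. We show that an index rule that is told $R^*$, and nothing else about the future, has regret $O(d\log n)\,R^*$. No policy with this information can avoid the factor $d$. We also give a formula that determines $R^*$ for every calendar within a factor $O((d\log n)^{3/2})$, and the power of $d$ is again sharp. For mortal arms with an arbitrary multiplier, we obtain an efficient policy whose regret is within $\mathrm{poly}(K,\log n)$ of optimal, where $K$ counts only the arms alive at one time.

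## 1 Introduction

A shop features one product each day. It can forecast its traffic, and it knows when each product will enter and leave the catalogue. Suppose that its best seller will be withdrawn just before Christmas. The possible replacements are visibly worse than the best seller, so a standard bandit algorithm soon stops trying them. It then reaches the busiest day of the year without knowing which replacement to use. The shop should have paid to find out, but how much, and on which days?

Tracà, Rudin and Yan (2020) modeled traffic by a known *multiplier* $G(t)$ that scales the reward of round $t$. They designed algorithms that exploit more when $G(t)$ is high, including one for *mortal* arms with known lifespans. Their theorems are upper bounds for these algorithms. They do not say what regret is attainable on a given calendar, or how much of the future a good policy needs to know.

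One might expect the answer to require detailed planning, since information bought today may matter only much later and may be cheaper next week. We show that one number can replace the plan. Our results are:

i. an index rule with one parameter that competes with the best fully informed policy on every calendar;

ii. a formula for the minimax regret of every calendar;

iii. examples showing that the dependence on dimension in both results is optimal;

iv. a computable characterization for mortal arms with multipliers, in which the total number of arms does not enter the approximation factor.

| Section | Algorithm | Results | Proof |
|---|---|---|---|
| 3.2 | Priced information | Theorem 1: within $O(d\log n)$ of full foresight | A, B |
| | | Proposition 2: the factor $d$ is necessary | D |
| 3.3 | Priced information | Theorem 3: formula for the minimax regret | A, C |
| | | Proposition 4: the factor $d^{3/2}$ is necessary | D |
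| 4 | Mortal pool | Theorem 5: minimax regret with mortal arms | E |

*Table 1: The results and the appendices that prove them.*

## 2 Related Work

Wu, Guo and Liu (2018) study multipliers under the name of opportunistic bandits and prove gap-dependent upper bounds. Several particular calendars have been analyzed in depth. Hou, Zhong and Tan (2026) treat an initial period of free exploration. Jiang, Tang and Zhang (2026) find the minimax rates for experimentation followed by commitment under shifted rewards. Zhu and Zheng (2020) show that, in a growing market, knowing the horizon changes the optimal rate. Changing sets of arms appear in Chakrabarti et al. (2008) and in Kleinberg, Niculescu-Mizil and Sharma (2010).

Each of our rounds is a linear partial monitoring game in the sense of Kirschner, Lattimore and Krause (2020, 2023), whose work is the closest to ours. They allow the game to change when every round satisfies an observability condition, or when rounds are drawn from a known distribution. They leave arbitrary sequences for future work. The decision-estimation coefficient (Foster et al., 2021; Foster, Golowich and Han, 2023) describes the minimax regret of a single repeated problem, for far more general model classes. These theories do not describe how the optimal regret depends on the order of unrelated rounds.

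Several of our tools are borrowed. A bonus proportional to variance, instead of standard deviation, appears in Kolter and Ng (2009) and, for linear bandits, in Hung et al. (2021). Determinant-based updates and the method of mixtures are used as in Abbasi-Yadkori, Pál and Szepesvári (2011). Describing a minimax risk through the hardest pair of hypotheses follows Donoho and Liu (1991). Proposition 2 is inspired by the gap between online and offline learning (Ben-David, Kushilevitz and Mansour, 1997). What is new is the comparison of a myopic rule with every fully informed policy on every sequence.

## 3 Regulating greed on an arbitrary calendar

### 3.1 Problem setup

There are $n\ge2$ rounds and an unknown $\theta\in\Theta\subset\mathbb R^d$. The known set $\Theta$ is compact, convex and symmetric about the origin, with nonempty interior. By John's theorem, we may choose coordinates in which $\Theta$ contains the Euclidean unit ball and lies in the ball of radius $\sqrt d$.

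A **calendar** specifies, for each round $t$:

- a multiplier $G(t)\ge0$ and a finite nonempty action set $\mathcal A_t$;
- for each action $a$, a reward vector $r_t(a)\in\mathbb R^d$;
- for each action $a$, an observation matrix $\Phi_t(a)$ with $\|\Phi_t(a)x\|\le1$ for all $x\in\Theta$.

The player chooses $I_t\in\mathcal A_t$, earns $G(t)\langle r_t(I_t),\theta\rangle$, and observes $y_t=\Phi_t(I_t)\theta+\eta_t$. Given the past and $I_t$, the noise satisfies $\mathbb E\exp\langle u,\eta_t\rangle\le\exp(\|u\|^2/2)$ for all $u$. We assume no bound on $G$ or $r_t$, and no relation between different rounds.

Define
$$h_t(\theta)=G(t)\max_{a\in\mathcal A_t}\langle r_t(a),\theta\rangle,\qquad g_t(a,\theta)=h_t(\theta)-G(t)\langle r_t(a),\theta\rangle .$$
The regret is $R_n=\sum_t g_t(I_t,\theta)$. The **minimax regret of the calendar** is
$$R^*=\inf_\pi\sup_{\theta\in\Theta}\mathbb E[R_n].$$
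Here the noise is standard Gaussian, and $\pi$ ranges over all randomized policies that know the entire calendar. Our upper bounds hold for all noise allowed above.

For a bandit with $m$ arms and rewards in $[0,1]$ with means $\mu_j$, take $\Theta=[-1,1]^m$, $\theta_j=2\mu_j-1$, $r_t(j)=e_j/2$ and $\Phi_t(j)=e_j^\top$. The set $\mathcal A_t$ contains the available arms. Linear contextual bandits are another special case.

Throughout, $H_t(a)=\Phi_t(a)^\top\Phi_t(a)$, $\|v\|_V^2=v^\top Vv$ and
$$\gamma=d\log_2(2n).$$

### 3.2 Regulating greed with a price for information

Algorithm 1 values information at a fixed price $U$. It uses neither the horizon nor any future round.

> **Algorithm 1: Priced information**
>
> **Input:** $U>0$.
>
> **Initialization:** $V_1=I$ and $\hat\theta_1=0$. Round 1 counts as an update.
>
> **For** $t=1,2,\dots$:
> 1. If $\det V_t$ is more than twice its value at the last update, update to $\hat\theta_t=V_t^{-1}\sum_{s<t}\Phi_s(I_s)^\top y_s$. Otherwise keep the previous estimate.
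> 2. With $\iota_t(a)=\operatorname{tr}(V_t^{-1}H_t(a))$, play an action $I_t$ maximizing $G(t)\langle r_t(a),\hat\theta_t\rangle+U\iota_t(a)$.
> 3. Set $V_{t+1}=V_t+H_t(I_t)$.

For an arm with estimated mean $\widehat X_j$ and $T_j$ previous pulls, the index is equivalent to
$$\widehat X_j+\frac{U}{G(t)(T_j+1)}.$$
The rule therefore becomes greedy when the multiplier is high.

**Theorem 1 (Foresight is worth one number).** *There is a universal constant $C$ such that, for every calendar, every $\theta\in\Theta$ and every $U>0$, Algorithm 1 satisfies*
$$\mathbb E[R_n]\le C\gamma\left(U+\frac{(R^*)^2}{U}\right).$$
*In particular, if $R^*>0$, the choice $U=R^*$ gives regret $O(d\log n)\,R^*$.*

The first term covers the information bought. The second covers mistakes made because too little was bought. Choosing $U$ wrongly by a factor $c\ge1$ increases the bound by at most a factor $c$. Since $R^*$ is monotone and homogeneous in $G$, a constant-factor forecast of future traffic is enough.

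The proof shows that the algorithm buys nearly all the information that an optimal planner could have afforded. A decision that remains hard for the algorithm is then also hard for the planner.

#### 3.2.1 Comparison with a player who knows the calendar

The factor $d$ is unavoidable, even in ordinary linear bandits.

**Proposition 2.** *For every $d\ge2$ there is a family of linear bandit calendars with constant multiplier and $n=O(d^6)$ rounds, all having the same value $R^*\le9$, with the following property. Every policy that sees each round only when it arrives has expected regret at least $d-1$ on some calendar of the family and some $\theta\in\Theta$.*

Thus, in the worst case and up to a logarithm, knowing the whole future is worth a factor $d$ over knowing its value.

### 3.3 The minimax regret of a calendar

Consider the question of whether the parameter is $\theta+v$ or $\theta-v$. Let
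$$s_t(\theta,v)=h_t(\theta+v)+h_t(\theta-v)-2h_t(\theta).$$
As a function of $v$, this is convex, nonnegative and zero at the origin. Every action satisfies
$$g_t(a,\theta+v)+g_t(a,\theta-v)=2g_t(a,\theta)+s_t(\theta,v).\tag{1}$$

The *stake* measures what depends on the answer by round $\tau$. The *price* is the least regret at which one unit of evidence can be collected before that round:
$$\mathrm{Stake}_\tau(\theta,v)=\sum_{t\le\tau}s_t(\theta,v),$$
$$\mathrm{Price}_\tau(\theta,v)=\min\Big\{\sum_{t<\tau}g_t(b_t,\theta):\ b_t\in\mathcal A_t,\ \sum_{t<\tau}\|\Phi_t(b_t)v\|^2\ge1\Big\},$$
where $\min\emptyset=\infty$. Define
$$\Gamma=\sup_{\tau\le n,\ \theta\pm v\in\Theta}\ \min\{\mathrm{Price}_\tau(\theta,v),\ \mathrm{Stake}_\tau(\theta,v)\}.$$

**Theorem 3 (Minimax regret of a calendar).** *For every calendar,*
$$\frac{\Gamma}{30}\le R^*\le100\,\gamma^{3/2}\,\Gamma .$$
*Moreover, for every $U>0$ and $\theta\in\Theta$, Algorithm 1 satisfies*
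$$\mathbb E[R_n]\le5\gamma U+500\gamma^2\Gamma^2/U.\tag{2}$$

Up to these factors, regret $B$ is unavoidable exactly when some yes-or-no question has $B$ at stake and cannot be answered in time for less than $B$. The formula involves no policies and no randomness. Its dependence on dimension cannot be improved.

**Proposition 4.** *For every even $k$ there is a multi-armed bandit calendar with $d=2k$ arms and $n=O(k^4)$ rounds such that $R^*\ge k/2$ and $\Gamma\le5/\sqrt k$.*

## 4 The mortal pool algorithm

When arms are born and die, their total number may be much larger than the number on offer. We can remove the dependence on the total by giving each arm its own price.

Arm $j$ has independent, identically distributed rewards in $[0,1]$ with mean $\mu_j$. It is available during a known interval $L_j$. Let $M_t\ne\emptyset$ be the set of arms alive in round $t$, and let $K=\max_t|M_t|\ge2$. Rounds with one arm cause no regret, so we set $G(t)=0$ there. Write $R^*_{\rm mortal}$ for the minimax regret over such reward distributions when the calendar is known.

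Fix an arm $j$ and a set $D$ of other arms, which we call *stars*. A round $t\in L_j$ is *shaded* if a star is alive, and *open* otherwise. Its *charge* is $G(t)$ if it is shaded and $0$ if it is open. Given $\tau\in L_j$ and an integer $N\ge1$, let $z$ be the $N$-th smallest charge among the rounds of $L_j$ before $\tau$. If there are fewer than $N$ such rounds, let $z=\infty$. Define
$$u_j=\max_{D,N,\tau}\ \min\Big\{Nz,\ \ N^{-1/2}\!\!\sum_{t\le\tau,\ t\text{ open}}\!\!G(t)\Big\}.\tag{3}$$
These are the price and the stake of learning $\mu_j$ to accuracy $N^{-1/2}$ when the stars are much better than $j$.

Each $u_j$ is computable in polynomial time. Enumerate $N\le n$, $\tau$, and a level $z'$ among the positive values of $G$ and $\infty$. We have $z\ge z'$ exactly when fewer than $N$ rounds of $L_j$ before $\tau$ are open or have multiplier below $z'$. Maximize the open weight under this constraint by a left-to-right dynamic program. Its state is the count so far and the last round covered by the stars already chosen.

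> **Algorithm 2: Mortal pool**
>
> **Input:** numbers $U_j\ge u_j$ and $\ell=\ln(2Kn^3)$.
>
> **Initialization:** an empty queue. Arms join at the back when born and leave when they die.
>
> **For** $t=1,\dots,n$:
> 1. Let $n_j$ be one plus the number of earlier pulls of $j$. Let $\widehat X_j$ be its empirical mean (initially $0$), and let $w_j=\sqrt{\ell/n_j}$.
> 2. Form the pool of all $j\in M_t$ with
> $$G(t)\Big[\max_{i\in M_t}(\widehat X_i-w_i)-(\widehat X_j+w_j)\Big]\le\frac{8\sqrt\ell\,U_j}{n_j}.$$
> 3. Play the pool member nearest the front of the queue, and move it to the back.

The pool is nonempty, since it contains the arm maximizing $\widehat X_i-w_i$. The idea of a pool that shrinks when $G(t)$ is high is due to Tracà, Rudin and Yan.

**Theorem 5 (Mortal arms with an arbitrary multiplier).** *Algorithm 2 satisfies*
$$\mathbb E[R_n]\le22\sqrt{K\ell}\,\log_2(2n)\sum_jU_j,$$
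*and every calendar of lifespans and multipliers satisfies*
$$\frac1{256K^2}\sum_ju_j\ \le\ R^*_{\rm mortal}\ \le\ 22\sqrt{K\ell}\,\log_2(2n)\sum_ju_j .$$

### 4.1 Regret bound for a simple scenario

Return to the shop of Section 1. Arms 1 and 2 are always alive, and arm 3 dies after round $n-1$. Let $G(t)=1$ for $t<n$ and $G(n)=W\ge1$.

For arm 1, taking $D=\emptyset$ in (3) gives order $\sqrt n+W/\sqrt n$. Taking $D=\{3\}$ adds the term $\max_{N<n}\min\{N,W/\sqrt N\}$. Other choices leave no open round. Arm 2 is symmetric, and $u_3\le\sqrt n$. Hence
$$R^*_{\rm mortal}=\widetilde\Theta\big(\sqrt n+W^{2/3}+W/\sqrt n\big).$$
These are the three regimes that Jiang, Tang and Zhang (2026) found in their commitment model. For $W=n$ the rate is $n^{2/3}$. Removing either the peak or the death of arm 3 reduces it to $\sqrt n$.

Now let arm 3 always pay $1$, and let arms 1 and 2 be Bernoulli with means $1/2\pm\epsilon$ and $1/2$. Suppose a policy pulls arm 1 at most $N\ge1$ times in expectation before round $n$, for every $\epsilon\le1/8$. For $\epsilon=1/(8\sqrt N)$, the two signs give histories at divergence at most $1/3$. By (10) below, the policy has regret $\Omega(W/\sqrt N)$ for one of them.

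The Soft UCB mortal algorithm of Tracà, Rudin and Yan has bonus $O(\sqrt{\log n/T_j})$ here, so $N=O(\log n)$. For $W=n$ its regret is $\Omega(n/\sqrt{\log n})$, while Algorithm 2 achieves $\widetilde O(n^{2/3})$.

The same argument shows that some advance knowledge is needed. A policy that learns $W$ only in the last round, and has regret $\widetilde O(\sqrt n)$ when $W=1$, has regret $\widetilde\Omega(n^{3/4})$ when $W=n$.

## 5 Discussion on cases when the results do not apply

The bound on the information in one round is essential. Suppose the player may make one nearly noiseless measurement of one of two coordinates, and is then asked for the sign of one of them. A player who knows which will be asked has almost no regret. Any other player has constant regret.

Theorems 1 and 3 use the linearity of rewards and the symmetry of $\Theta$. We make no claim for other parameter sets. We also do not address the cost of computing $R^*$ or $\Gamma$ for general calendars. The logarithmic factors, and the powers of $K$ in Theorem 5, may not be optimal.

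## 6 Conclusions

The difficulty of a calendar is set by its hardest question: one with a large stake whose answer cannot be bought cheaply in time. A player who is told only the size of that difficulty can regulate greed nearly optimally, by trading reward for information at a fixed rate. With mortal arms the appropriate rates are efficiently computable, and they can improve on confidence-bound rules by a power of the horizon.

## Appendix A. Properties of the priced information algorithm

Fix the true parameter $\theta$. Write $\Phi_t=\Phi_t(I_t)$ and $H_t=H_t(I_t)$, and set
$$\hat\varepsilon_t=\hat\theta_t-\theta,\qquad \Xi=\sum_{t=1}^ns_t(\theta,2\hat\varepsilon_t).$$
The updates divide time into epochs $k=1,\dots,E$. Epoch $k$ begins at round $t_k$ and ends at $\tau_k=t_{k+1}-1$, where $t_{E+1}=n+1$. Let $k(t)$ be the epoch of round $t$.

**First step: determinant bounds.** Since $\Theta$ contains the unit ball, $H_t(a)\preceq I$, and so $V_t\preceq tI$. We have
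$$E\le\gamma,\qquad V_{t_k}\preceq V_t\preceq2V_{t_k}\ \text{ during epoch }k,\qquad\sum_t\iota_t(I_t)\le\gamma.\tag{4}$$
The first claim holds because each update after the first more than doubles the determinant. For the second, the eigenvalues of $V_{t_k}^{-1}V_t$ are at least $1$ and have product at most $2$. For the third, apply $x\le\log_2(1+x)$, valid on $[0,1]$, to the eigenvalues of $V_t^{-1}H_t$. The sum telescopes to $\log_2\det V_{n+1}\le\gamma$.

**Second step: the algorithm buys all affordable information.** We claim that
$$R_n\le2\gamma U+\Xi,\tag{5}$$
and that every action sequence $b_1,\dots,b_n$ satisfies
$$\sum_t\iota_t(b_t)\le\gamma+\frac1U\Big(2\sum_tg_t(b_t,\theta)+\frac\Xi2\Big).\tag{6}$$

The choice of $I_t$ means that, for every $b\in\mathcal A_t$,
$$g_t(I_t,\hat\theta_t)+U\iota_t(b)\le g_t(b,\hat\theta_t)+U\iota_t(I_t).\tag{7}$$
Taking $b$ optimal for $\hat\theta_t$ gives $g_t(I_t,\hat\theta_t)\le U\iota_t(I_t)$. By (1) centered at $\hat\theta_t$,
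$$g_t(I_t,\theta)\le2U\iota_t(I_t)+s_t(\hat\theta_t,\hat\varepsilon_t).$$
The identity $s_t(\theta,2v)=s_t(\theta+v,v)+2s_t(\theta,v)+s_t(\theta-v,v)$ bounds the last term by $s_t(\theta,2\hat\varepsilon_t)$. Summing gives (5).

By (1) centered at $\theta$, and the same identity,
$$g_t(b,\hat\theta_t)\le2g_t(b,\theta)+\tfrac12s_t(\theta,2\hat\varepsilon_t).$$
Substituting this into (7) and summing gives (6).

**Third step: bounding $\Xi$ along the path of the estimates.** Let
$$\varepsilon_t=V_t^{-1}\sum_{s<t}\Phi_s^\top y_s-\theta,$$
so that $\hat\varepsilon_t=\varepsilon_{t_{k(t)}}$. Put $\delta_k=\varepsilon_{t_k}-\varepsilon_{t_{k+1}}$ for $k\le E$. Put $\delta_{E+1}=\varepsilon_{n+1}$ and $\tau_{E+1}=n$.

**Lemma 6.** *Let $|\cdot|_1,\dots,|\cdot|_{E+1}$ be any norms, and let $\Lambda=\sum_k|\delta_k|_k$. Suppose that, for every $k$, $\mathrm{Stake}_{\tau_k}(\theta,v)\le B$ whenever $|v|_k\le2\Lambda$. Then $\Xi\le B$.*

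*Proof.* Discard indices with $\delta_k=0$. Set $p_k=|\delta_k|_k/\Lambda$ and $v_k=2\delta_k/p_k$, so that $|v_k|_k=2\Lambda$. Then $2\hat\varepsilon_t=\sum_{k\ge k(t)}p_kv_k$, and these weights sum to at most one. Since $s_t(\theta,\cdot)$ is convex and vanishes at zero,
$$\Xi\le\sum_t\sum_{k\ge k(t)}p_ks_t(\theta,v_k)=\sum_kp_k\,\mathrm{Stake}_{\tau_k}(\theta,v_k)\le B.\qquad\blacksquare$$

**Fourth step: the length of the path.** From $V_{t+1}\varepsilon_{t+1}=V_t\varepsilon_t+\Phi_t^\top\eta_t$ we obtain $\delta_k=\zeta_k-\nu_k$ for $k\le E$, where
$$\zeta_k=\sum_{t=t_k}^{\tau_k}V_{t+1}^{-1}\Phi_t^\top\Phi_t\varepsilon_t,\qquad\nu_k=\sum_{t=t_k}^{\tau_k}V_{t+1}^{-1}\Phi_t^\top\eta_t .$$
Let $D_t=V_{t+1}^{-1}H_tV_{t+1}^{-1}$. Since
$$V_t^{-1}-V_{t+1}^{-1}=V_{t+1}^{-1}(H_t+H_tV_t^{-1}H_t)V_{t+1}^{-1},$$
we have the first of the following inequalities. The second is the Frobenius norm bound, and holds for every $M\succeq0$ and every vector $x$:
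$$D_t\preceq V_t^{-1}-V_{t+1}^{-1},\qquad\|V_{t+1}^{-1}\Phi_t^\top x\|_M\le\|x\|\sqrt{\operatorname{tr}(MD_t)}.\tag{8}$$
Also $\operatorname{tr}(V_{t+1}D_t)\le\iota_t(I_t)$. Define
$$X_1=\sum_t\|\Phi_t\varepsilon_t\|^2,\qquad X_2=\sum_{k\le E}\|\nu_k\|^2_{V_{t_k}},\qquad X_3=\|\varepsilon_{n+1}\|^2_{V_{n+1}},$$
and let $X=X_1+X_2+X_3$.

The noise has conditional mean zero and conditional covariance at most $I$. The Woodbury identity gives
$$V_tV_{t+1}^{-1}V_t=V_t-\Phi_t^\top(I+\Phi_tV_t^{-1}\Phi_t^\top)^{-1}\Phi_t\preceq V_t-H_t/2 .$$
Consequently,
$$\mathbb E\|\varepsilon_{t+1}\|^2_{V_{t+1}}\le\mathbb E\Big[\|\varepsilon_t\|_{V_t}^2-\tfrac12\|\Phi_t\varepsilon_t\|^2+\iota_t(I_t)\Big].$$
Summing gives $\mathbb E[X_3+X_1/2]\le\|\theta\|^2+\gamma\le2\gamma$.

Next, $X_2$ is the squared norm of a vector martingale whose $k$-th block is $V_{t_k}^{1/2}\nu_k$. Its increment in round $t$ has conditional second moment at most $\operatorname{tr}(V_{t_{k(t)}}D_t)\le\iota_t(I_t)$. Hence $\mathbb EX_2\le\gamma$.

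Finally, (4), (8) and the Cauchy–Schwarz inequality give
$$\Lambda_0:=\sum_{k=1}^{E+1}\|\delta_k\|_{V_{\tau_k}}\le\sqrt{2\gamma X_1}+\sqrt{2\gamma X_2}+\sqrt{X_3}\le\sqrt{5\gamma X},\qquad\mathbb EX\le5\gamma.\tag{9}$$

## Appendix B. Proof of Theorem 1

Fix $R>R^*$ and a fully informed policy $\pi$ whose worst-case regret under Gaussian noise is at most $R$.

**First step: the information collected by $\pi$.** Fix a number $\lambda\ge2$. Let $b_t$ be the action of $\pi$ in a separate run with parameter $\theta/\lambda$. Define the deterministic matrices
$$\bar H_t=\mathbb EH_t(b_t),\qquad\bar V_\tau=\sum_{t<\tau}\bar H_t .$$
By homogeneity, $\sum_t\mathbb Eg_t(b_t,\theta)\le\lambda R$. Consider the event
$$F_\lambda=\{4\lambda R<\Xi\le8\lambda R\}$$
in the run of Algorithm 1. Averaging (6) over the separate run shows that, on $F_\lambda$,
$$\sum_t\operatorname{tr}(V_t^{-1}\bar H_t)\le q,\qquad\text{where }q=\gamma+6\lambda R/U .$$

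**Second step: questions that $\pi$ leaves unanswered have small stakes.** Suppose that $\|v\|+\|v\|_{\bar V_\tau}\le\lambda/2$. Then $(\theta\pm v)/\lambda\in\Theta$.

Let $P_0$ and $P_\pm$ be the laws of the history of $\pi$, up to its action in round $\tau$, under $\theta/\lambda$ and $(\theta\pm v)/\lambda$. The chain rule gives
$$\mathrm{KL}(P_0\|P_\pm)=\frac{\|v\|^2_{\bar V_\tau}}{2\lambda^2}\le\frac18 .$$
By Pinsker's inequality, $P_+$ and $P_-$ are each within total variation distance $1/4$ of $P_0$. Hence $\int\min(dP_+,dP_-)\ge1/2$.

By (1), the regrets of any history under the two parameters sum to at least $\mathrm{Stake}_\tau(\theta,v)/\lambda$. Thus $2R\ge\mathrm{Stake}_\tau(\theta,v)/(2\lambda)$, that is, $\mathrm{Stake}_\tau(\theta,v)\le4\lambda R$.

Apply Lemma 6 with $|v|_k=\|v\|+\|v\|_{\bar V_{\tau_k}}$. It follows that, on $F_\lambda$,
$$\Lambda:=\sum_k\big(\|\delta_k\|+\|\delta_k\|_{\bar V_{\tau_k}}\big)>\lambda/4 .$$

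**Third step: an upper bound for $\Lambda$ on $F_\lambda$.** The Euclidean terms sum to at most $\Lambda_0\le\sqrt{5qX}$. For the last increment,
$$\|\delta_{E+1}\|^2_{\bar V_n}\le X_3\operatorname{tr}(V_{n+1}^{-1}\bar V_n)\le qX_3.$$

The matrix $\bar H_s$ occurs in $\bar V_{\tau_{k(t)}}$ only if $t\ge t_{k(s)}$. Telescoping (8) therefore gives
$$\sum_t\operatorname{tr}(\bar V_{\tau_{k(t)}}D_t)\le\sum_s\operatorname{tr}(\bar H_sV_{t_{k(s)}}^{-1})\le2q .$$
By (8) and Cauchy–Schwarz, $\sum_k\|\zeta_k\|_{\bar V_{\tau_k}}\le\sqrt{2qX_1}$.

For the noise terms, we separate the part of the norm that is known at the start of the epoch:
$$\|\nu_k\|_{\bar V_{\tau_k}}\le\|\nu_k\|_{\bar V_{t_k}}+\|\nu_k\|_{V_{t_k}}\Big(\sum_{s=t_k}^{\tau_k}\operatorname{tr}(V_{t_k}^{-1}\bar H_s)\Big)^{1/2}.$$
Let $Y$ be the vector whose $k$-th block is $\bar V_{t_k}^{1/2}\nu_k$, padded with zeros to $\lfloor\gamma\rfloor$ blocks. Summing over $k$ gives
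$$\sum_k\|\nu_k\|_{\bar V_{\tau_k}}\le\sqrt\gamma\,\|Y\|+\sqrt{2qX_2}.$$

Altogether, $\Lambda\le2\sqrt{5qX}+\sqrt\gamma\,\|Y\|$. Thus on $F_\lambda$,
$$\lambda^2<1280\,qX\qquad\text{or}\qquad\|Y\|^2>\lambda^2/(64\gamma).$$

**Fourth step: a tail bound for $Y$.** We can write $Y=\sum_tC_t^\top\eta_t$, where the matrix $C_t$ is determined before $\eta_t$ is drawn. Let $S=\sum_tC_t^\top C_t$. On $F_\lambda$,
$$\operatorname{tr}S=\sum_t\operatorname{tr}(\bar V_{t_{k(t)}}D_t)\le2q.$$
The noise assumption gives $\mathbb E\exp(\langle u,Y\rangle-u^\top Su/2)\le1$ for every fixed $u$. Integrating over $u\sim\mathcal N(0,I/q)$ yields
$$\mathbb E\Big[\det(I+S/q)^{-1/2}\exp\big(\tfrac12\|Y\|^2_{(qI+S)^{-1}}\big)\Big]\le1 .$$
On $F_\lambda$ the integrand is at least $\exp(\|Y\|^2/(6q)-1)$. Hence
$$\mathbb P\big(F_\lambda,\ \|Y\|^2>\lambda^2/(64\gamma)\big)\le\exp\Big(1-\frac{\lambda^2}{384\gamma q}\Big).$$

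**Fifth step: summing over scales.** Let $\lambda_0=\gamma(1+R/U)\ge2$, and take $\lambda=2^i\lambda_0$ for $i\ge0$. The events $F_\lambda$ partition $\{\Xi>4\lambda_0R\}$. For these values, $q\le6\lambda\lambda_0/\gamma$.

The first alternative of the third step then implies $\lambda<7680\lambda_0X/\gamma$. The second occurs together with $F_\lambda$ with probability at most $\exp(1-2^i/2304)$. Therefore
$$\mathbb E\,\Xi\le\lambda_0R\Big(4+8\cdot7680\,\frac{\mathbb EX}\gamma+8\sum_{i\ge0}2^i\exp(1-2^i/2304)\Big).$$
By (9), the bracket is at most a universal constant. Now use (5) and $2R\le U+R^2/U$, and let $R\downarrow R^*$. ∎

## Appendix C. Proof of Theorem 3

We use the Bretagnolle–Huber inequality $\int\min(dP_+,dP_-)\ge\frac12\exp(-\mathrm{KL}(P_+\|P_-))$ (Tsybakov, 2009, Lemma 2.6). It implies that nonnegative variables with $Z_++Z_-\ge B$ satisfy
$$\tfrac12(\mathbb E_+Z_++\mathbb E_-Z_-)\ge\tfrac B4\exp(-\mathrm{KL}(P_+\|P_-)).\tag{10}$$

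**First step: the lower bound.** Fix a policy and a triple $(\theta,v,\tau)$ with $\theta\pm v\in\Theta$. Let $B$ be the smaller of its price and its stake. Let $\kappa$ be the first $t<\tau$ with $\sum_{s\le t}\|\Phi_s(I_s)v\|^2\ge1$, or $\kappa=\tau$ if there is none.

Record the history through $I_\kappa$, omitting $y_\kappa$. Let $P_\pm$ be its laws under $\theta\pm v$. By the chain rule,
$$\mathrm{KL}(P_+\|P_-)=2\,\mathbb E_+\sum_{s<\kappa}\|\Phi_s(I_s)v\|^2\le2 .$$

Set $Z_\pm=\sum_{t\le\kappa}g_t(I_t,\theta\pm v)$. If $\kappa=\tau$, then (1) shows that $Z_++Z_-$ is at least the stake. If $\kappa<\tau$, extend $I_1,\dots,I_\kappa$ by actions optimal for $\theta$. The resulting sequence is feasible in the definition of the price, so by (1), $Z_++Z_-$ is at least twice the price.

Inequality (10) now gives $R^*\ge B\exp(-2)/4\ge B/30$.

**Second step: stakes near the true parameter.** Consider a run of Algorithm 1 with true parameter $\theta$. Put
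$$Q=\gamma+\frac\Xi{2U},\qquad\rho=2\Lambda_0,\qquad\lambda=1+\rho\sqrt Q+\frac{2\rho^2\Gamma}U .$$
Let $\|v\|_{V_\tau}\le\rho$. Then $\|v\|\le\lambda-1$, so $(\theta\pm v)/\lambda\in\Theta$.

Take any sequence with $\sum_{t<\tau}g_t(b_t,\theta)\le\lambda\Gamma$, and extend it by optimal actions. By (6),
$$\sum_{t<\tau}\|\Phi_t(b_t)v\|^2\le\rho^2\sum_{t<\tau}\iota_t(b_t)\le\rho^2\Big(Q+\frac{2\lambda\Gamma}U\Big)<\lambda^2 .$$
Hence $\mathrm{Price}_\tau(\theta/\lambda,v/\lambda)>\Gamma$. The definition of $\Gamma$ forces $\mathrm{Stake}_\tau(\theta/\lambda,v/\lambda)\le\Gamma$. Equivalently, $\mathrm{Stake}_\tau(\theta,v)\le\lambda\Gamma$.

**Third step: combining the bounds.** Lemma 6 with the norms $\|\cdot\|_{V_{\tau_k}}$ gives
$$\Xi\le\Gamma+2\Lambda_0\Gamma\sqrt Q+8\Lambda_0^2\Gamma^2/U\le\Gamma+UQ+9\Lambda_0^2\Gamma^2/U .$$
Since $UQ=\gamma U+\Xi/2$, this implies $\Xi\le2\Gamma+2\gamma U+18\Lambda_0^2\Gamma^2/U$. By (5) and (9),
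$$\mathbb E[R_n]\le4\gamma U+2\Gamma+450\gamma^2\Gamma^2/U .$$
Using $2\Gamma\le U+\Gamma^2/U$ proves (2). To bound $R^*$, take $U=10\sqrt\gamma\,\Gamma$, or let $U\downarrow0$ if $\Gamma=0$. ∎

## Appendix D. The dependence on dimension

### D.1 Proof of Proposition 2

**First step: the calendars.** Let $k=d-1$, let $\Theta=[-1,1]^d$ with coordinates $0,\dots,k$, and let $N=144k^4d$. Fix $\sigma\in\{\pm1\}^k$.

The calendar begins with $N$ rounds whose only action is $e_0$. For each $i=1,\dots,k$, it then has one decision round, followed by $N$ rounds whose only action is $e_i$. Decision round $i$ offers
$$\pm\frac{e_i}{2k}\qquad\text{and the }\textit{gates}\qquad\pm\frac{e_j-\sigma_je_0}2\quad(1\le j<i).$$
Every action $a$ has $r_t(a)=a$ and $\Phi_t(a)=a^\top$, and $G\equiv2k$. The scaled rewards in a decision round are thus $\pm\theta_i$ and $\pm k(\theta_j-\sigma_j\theta_0)$. Changing signs of coordinates and observations identifies these games, so they have the same $R^*$.

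**Second step: without foresight.** Draw $\sigma$ uniformly and set $\theta=(1,\sigma)$. In decision round $i$, everything seen so far is independent of $\sigma_i$. Every action has conditional mean reward $0$, while the best action earns $1$. The average regret is therefore $k$.

**Third step: with foresight.** Estimate each coordinate by the mean of its $N$ dedicated observations, clipped to $[-1,1]$. The largest error $\xi$ satisfies $\mathbb E\xi\le\sqrt{d/N}$. In decision round $i$, estimate $\theta_i$ by $\sigma_i$ times the estimate of $\theta_0$, and act greedily.

Put $\omega_i=|\theta_i-\sigma_i\theta_0|\le2$. Every reward is estimated within $\omega_i+2k\xi$, so the regret of this round is at most $2\omega_i+4k\xi$.

Suppose some $j<i$ has $\omega_j\ge2/k$. Then a gate earns at least $2$, and so a gate is optimal. If $2k\xi<1$, the greedy action is also a gate, and its regret is at most $4k\xi$. If $2k\xi\ge1$, the regret is at most $4+4k\xi\le12k\xi$.

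The terms $2\omega_i$ are therefore needed only up to the first $i$ with $\omega_i\ge2/k$, and these terms sum to at most $8$. The expected regret is at most $8+12k^2\,\mathbb E\xi\le9$. ∎

### D.2 Proof of Proposition 4

Take $2k$ arms in $k$ pairs, with $\Theta=[-1,1]^{2k}$, $r_t(j)=e_j$ and $\Phi_t(j)=e_j^\top$. The first $k/2$ rounds offer every arm and have $G=0$. Then each pair in turn is offered alone, for one round with $G=1$ followed by $k^3$ rounds with $G=0$.

Give the pairs means $(1,-1)$ or $(-1,1)$, independently and uniformly. At least $k/2$ pairs are unobserved after the opening rounds. Each of them causes expected regret $1$, so $R^*\ge k/2$.

Now take a triple $(\theta,v,\tau)$ with positive price and positive stake. Then $\tau>k/2$, and no sequence of zero cost collects one unit of evidence. Hence $|v_j|<\sqrt{2/k}$ for every arm. Likewise, $|v_j|<k^{-3/2}$ for every arm whose pair has completed its rounds before $\tau$.

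A round with $G=1$ contributes to the stake at most $2\max|v_j|$, the maximum being over its pair. All but at most one of the pairs offered by round $\tau$ have completed their rounds. The stake is thus at most $2\sqrt{2/k}+2k\cdot k^{-3/2}\le5/\sqrt k$. ∎

## Appendix E. Proof of Theorem 5

Write $\Delta_{t,j}=\max_{i\in M_t}\mu_i-\mu_j$.

### E.1 Upper bound

**First step: the confidence event.** There are at most $Kn$ arms. By Hoeffding's inequality and a union bound over arms and sample sizes, $|\widehat X_j-\mu_j|\le w_j$ holds throughout, except with probability $2Kn^2\exp(-\ell)=1/n$.

In (3), take $D=\emptyset$, $N=n$ and $\tau=\max L_j$. This gives $\sum_{t\in L_j}G(t)\le\sqrt n\,u_j$. The failure event therefore contributes at most $\sum_jU_j$ to the expected regret. We now work on the confidence event.

Let $i^*$ be a best arm in round $t$. The bracket in the pool rule lies between $\Delta_{t,j}-2w_{i^*}-2w_j$ and $\Delta_{t,j}$.

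**Second step: the queue is fair.** Until arm $j$ is played, no arm moves ahead of it. Whenever $j$ is in the pool but is not played, an arm ahead of it moves behind it. Thus $j$ is played at least once in any $K$ successive appearances in the pool.

**Third step: little weight falls on poorly sampled contenders.** For every arm $j$ and integer $N\ge1$, we claim that
$$\sum_{t\in L_j}G(t)\,\mathbf 1\big\{n_j(t)<2N,\ \Delta_{t,j}\le4\sqrt{\ell/N}\big\}\le U_j\sqrt{5KN}.\tag{11}$$

Take as stars the arms with mean above $\mu_j+4\sqrt{\ell/N}$. The sum then runs over an initial segment of the open rounds. Suppose (11) fails, and let $\tau$ be the first round at which the partial sum exceeds the right side. Then $n_j(\tau)<2N$.

By the second step, $j$ was in the pool in at most $2KN$ rounds before $\tau$. In every other round $s<\tau$ of its life,
$$G(s)\Delta_{s,j}>4\sqrt\ell\,U_j/N .$$

- If such a round is open, then $G(s)>U_j/\sqrt N$. The open weight before $\tau$ is at most $U_j\sqrt{5KN}$, so there are at most $\sqrt{5K}\,N\le2KN$ of these rounds. There are none if $U_j=0$.
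- If it is shaded, its charge exceeds $U_j/N$, because $\Delta_{s,j}\le1$.

Fewer than $5KN$ rounds before $\tau$ therefore have charge at most $U_j/N$. With $5KN$ in place of $N$, both terms in (3) exceed $U_j$. This contradicts $u_j\le U_j$.

**Fourth step: summing the regret.** The played arm $j$ satisfies
$$G(t)\Delta_{t,j}\le\frac{8\sqrt\ell\,U_j}{n_j}+2G(t)(w_{i^*}+w_j).$$
If $\Delta_{t,j}>4w_j$, absorb the term containing $w_j$ into the left side. Otherwise use $\Delta_{t,j}\le4w_j$ directly. In both cases,
$$G(t)\Delta_{t,j}\le\frac{16\sqrt\ell\,U_j}{n_j}+4G(t)\sum_{i\in M_t}w_i\,\mathbf 1\{\Delta_{t,i}\le4w_i\}.$$

Over all rounds, the first term sums to at most $16\sqrt\ell\log_2(2n)\sum_jU_j$. For the second, group the rounds of each arm by $N\le n_i<2N$, where $N$ is a power of two. There are at most $\log_2(2n)$ groups, and by (11) each contributes at most $4\sqrt{5K\ell}\,U_i$. Adding the failure event and using $K\ge2$ gives the constant $22$.

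### E.2 Lower bound

**First step: choosing compatible arms.** For each arm with $u_j>0$, fix a maximizer $(D_j,N_j,\tau_j)$ in (3). We may assume that every star in $D_j$ is alive during some part of $L_j$. None is alive throughout $L_j$, because there is an open round.

The lifespans overlap at most $K$ deep, so these arms can be split into $K$ classes, each with pairwise disjoint lifespans. Within a class, draw an arc $j\to j'$, for $j'\ne j$, if some star in $D_{j'}$ is alive during part of $L_j$.

Suppose $L_{j'}$ is later than $L_j$. Such a star is alive in the last round of $L_j$ and dies inside $L_{j'}$, so it determines $j'$. There are at most $K-1$ such stars. Earlier lifespans are symmetric, so every out-degree is at most $2(K-1)$.

Every subgraph of the underlying undirected graph therefore has a vertex of degree at most $4(K-1)$, and $4K-3$ colors suffice to color it. We obtain a set $J$ of arms with disjoint lifespans, no arcs between them, and
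$$\sum_{j\in J}u_j\ge\frac1{4K^2}\sum_ju_j .$$

**Second step: a random instance.** All rewards are Bernoulli. The arms in $\bigcup_{j\in J}D_j$ have mean $1$. Each $j\in J$ has mean $1/2\pm\epsilon_j$, where $\epsilon_j=1/(8\sqrt{N_j})$ and the signs are independent and uniform. All other arms have mean $1/2$.

No arm of $J$ is a star, since their lifespans are disjoint. During $L_j$, the living arms of mean $1$ are exactly the living members of $D_j$.

**Third step: the regret during one lifespan.** Fix $j\in J$ and all the other signs. Stop at the $2N_j$-th pull of $j$ if it occurs before $\tau_j$, and otherwise stop at $\tau_j$. Let $Z_\pm$ be the regret accumulated in $L_j$ through the stopping round, under the two signs.

If we stop early, at least $N_j$ of the pulls have charge at least $z$. A pull in a shaded round contributes $G(t)$ to $Z_++Z_-$. Hence $Z_++Z_-\ge N_jz\ge u_j$.

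Otherwise, each open round through $\tau_j$ contributes at least $\epsilon_jG(t)$. Indeed, an open round with positive multiplier offers a rival of mean $1/2$. Hence $Z_++Z_-\ge u_j/8$.

For $p,p'\in[1/4,3/4]$, the Bernoulli divergence is at most $\frac{16}3(p-p')^2$. The stopped histories therefore have divergence at most $2N_j\cdot\frac{16}3(2\epsilon_j)^2=2/3$. By (10), the average regret during $L_j$ is at least $u_j\exp(-2/3)/32\ge u_j/64$. Summing over the disjoint lifespans of $J$ completes the proof. ∎
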